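\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\tO}{\widetilde O}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

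\title{On Escaping Saddle Points in Regularized Expected Reward Optimization:\\
An Exponential Lower Bound and a Nearly Dimension-Free Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether saddle points can be avoided efficiently when an expected reward on $\R^n$ is maximized under an arbitrary closed convex regularizer. The answer depends on how the curvature of the regularizer is measured. If it is measured at a single point, as in the classical second-order conditions, then every randomized algorithm needs $2^{\Omega(\sqrt n)}$ proximal evaluations to come within constant distance of a second-order stationary point of constant accuracy. This holds even for maximizing $\norm{\theta}^2$ over a smooth, nearly spherical convex body. If the curvature is averaged over a small ball, then the problem is tractable for every convex regularizer. We give a stochastic variance-reduced proximal gradient method that finds an averaged $(\epsilon,\sqrt\epsilon)$-second-order stationary point from $\tO(\epsilon^{-3})$ samples. Its sample and oracle complexities are polylogarithmic in $n$, and it needs no assumption on importance weights and no strict complementarity. For separable regularizers, and for those whose proximal mapping has a Lipschitz Jacobian, the method also attains the classical conditions.
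\end{abstract}

\section{Introduction}

Many methods in reinforcement learning (RL) tune the parameter of a random policy so that its decisions earn a large reward on average. \citet{liang} express this task, together with its constrained and regularized variants, as
\begin{equation}\label{eq-problem}
 \max_{\theta\in\R^n}\ \cF(\theta):=\cJ(\theta)-\cG(\theta),\qquad \cJ(\theta):=\E_{x\sim\pi_\theta}[\cR_\theta(x)].
\end{equation}
Here $\pi_\theta$ is a parameterized distribution, $\cR_\theta$ is a reward, and $\cG$ is any closed proper convex function. The model covers Markov decision processes, sampling methods for combinatorial optimization, and optimization with decision-dependent distributions. The regularizer may be a penalty or the indicator function of a constraint set.

Liang and Yang show that a variance-reduced proximal gradient method finds an $\epsilon$-stationary point of \eqref{eq-problem} from $O(\epsilon^{-3})$ samples, provided that the importance weights have bounded variance. Such a point may be a saddle. They leave open whether second-order stationary points can be reached, and whether the condition on the weights can be removed.

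For $\cG=0$, saddle points can be escaped at a cost that is only polylogarithmic in $n$ \citep{jin,arjevani,khorasani}. The finite-time guarantees we know for $\cG\neq0$ all use additional structure, such as linear constraints, a tractable nonconvex quadratic subproblem, or a Moreau envelope with a Lipschitz Hessian. Problem \eqref{eq-problem} assumes only convexity. The purpose of this paper is to determine what convexity alone allows.

The curvature of a nonsmooth convex function is encoded in the Jacobian of its proximal mapping. Using this Jacobian at one point gives the classical second-order conditions, which we call \emph{pointwise}. Using an average of Jacobians over a ball of radius $r$ gives an \emph{averaged} condition. Our contributions are the following.
\begin{itemize}
\item The pointwise condition is intractable (Theorem \ref{thm-lower}). Every randomized algorithm needs $2^{\Omega(\sqrt n)}$ oracle calls to come close to a point that satisfies it. In the hard instances $\cJ$ is known exactly, and all smoothness constants and tolerances are absolute constants. The regularizer can be smooth and strongly convex with condition number $3$, or the indicator function of a smooth convex body.
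\item The averaged condition is tractable for every closed convex $\cG$ (Theorem \ref{thm-upper}). Our method is polynomial in the inverse tolerances and polylogarithmic in $n$. At the usual scaling it takes $\tO(\epsilon^{-3})$ samples, without any condition on importance weights. Thus a second-order guarantee costs only logarithmic factors more samples than the first-order guarantee of \citet{liang}.
\item The same method gives the pointwise condition when the proximal mapping has a Lipschitz Jacobian, as for entropy regularization, and when $\cG$ is separable, as for box constraints and the $\ell_1$ penalty (Corollary \ref{cor-pointwise}).
\end{itemize}

Section \ref{sec-related} reviews earlier work, and Section \ref{sec-prelim} gives the assumptions and the two notions of stationarity. The lower bound is in Section \ref{sec-lower} and the method is in Section \ref{sec-upper}. Section \ref{sec-conclusions} discusses limitations. All proofs are in the appendix.

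\section{Related Work}\label{sec-related}

\textbf{Saddle points without a regularizer}. When the Hessian is Lipschitz, perturbed gradient descent escapes saddle points in nearly dimension-free time \citep{jin}, although the unperturbed method can take exponential time \citep{du}. Sample bounds of order $\epsilon^{-3}$ are known for stochastic optimization \citep{arjevani} and for unregularized policy optimization \citep{khorasani}.

\textbf{Saddle points with a regularizer}. \citet{mokhtari} treat convex sets over which nonconvex quadratic programs can be solved to a constant factor. \citet{lu} treat linear constraints, and \citet{criscitiello} treat manifolds under Lipschitz conditions on second derivatives. \citet{dd} prove asymptotic avoidance of saddles that lie on a smooth active manifold. The closest finite-time result is that of \citet{ddd}, who assume that the Moreau envelope has a Lipschitz Hessian near its approximate stationary points. Theorem \ref{thm-lower} shows that some such assumption is necessary for a pointwise guarantee, and Theorem \ref{thm-upper} shows what can be guaranteed without one.

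\textbf{Hardness}. Testing local optimality under linear constraints is NP-hard \citep{murty}, and so is approaching an exact local minimizer of a quadratic over a polytope \citep{ahmadi}. \citet{kontogiannis} prove PLS-hardness for constrained second-order stationarity when the tolerance may be exponentially small. Our lower bound is unconditional, holds at constant tolerance, and concerns a condition that can be tested by one eigenvalue computation. Its proof combines a chain in which each query reveals one link, as in \citet{carmon}, with a doubling recursion in the style of \citet{klee}.

\textbf{Averaged stationarity}. Our results parallel the first-order theory of Lipschitz functions. There, approaching an approximately stationary point is intractable \citep{kornowski}, while the averaged condition of \citet{goldstein} can be met in dimension-free time \citep{zhang,cutkosky}. Convex hulls of nearby Hessians go back to \citet{hiriart}, and we do not claim the relaxation itself as a new idea. The first-order algorithms express a function difference through a gradient at a random point. We use a Gaussian identity in the same way, together with the forward-backward envelope \citep{stella} and a trace-power variant of matrix multiplicative weights \citep{arora}.

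\textbf{Variance reduction}. Assumptions on importance weights can be avoided by using Hessian estimates \citep{shen} or defensive sampling \citep{paczolay}. Our gradient estimator is the Hessian-based one of \citet{shen} and \citet{arjevani}. The order $\epsilon^{-3}$ is optimal for first-order stationarity in the black-box models of \citet{arjevani} and \citet{paczolay}.

\section{Preliminary}\label{sec-prelim}

Matrix norms are spectral norms, and $\ip{X}{Y}=\tr(XY)$ for symmetric matrices. We assume that $\cF^*:=\sup\cF$ is finite. The first two assumptions are those of \citet{liang}. The third is the usual requirement for second-order guarantees.

\begin{assumption}\label{as-reward}
$\cR_\theta(x)$ is twice continuously differentiable in $\theta$, with $|\cR_\theta(x)|\le U$, $\norm{\nabla_\theta\cR_\theta(x)}\le\widetilde C_g$ and $\norm{\nabla^2_\theta\cR_\theta(x)}\le\widetilde C_h$ for all $\theta$ and $x$.
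\end{assumption}
\begin{assumption}\label{as-policy}
$\log\pi_\theta(x)$ is twice differentiable in $\theta$, with $\norm{\nabla_\theta\log\pi_\theta(x)}\le C_g$ and $\norm{\nabla^2_\theta\log\pi_\theta(x)}\le C_h$ for all $\theta$ and $x$.
\end{assumption}
\begin{assumption}\label{as-hessian}
$\nabla^2\cJ$ is $\rho$-Lipschitz.
\end{assumption}

Write $v=\nabla_\theta\log\pi_\theta(x)$ and $\cR=\cR_\theta(x)$. For $x\sim\pi_\theta$, the quantities
\[
 g(x,\theta):=\cR v+\nabla_\theta\cR,\qquad
 H(x,\theta):=\cR\big(vv^\top+\nabla_\theta^2\log\pi_\theta(x)\big)+v\nabla_\theta\cR^\top+\nabla_\theta\cR\,v^\top+\nabla_\theta^2\cR
\]
are unbiased estimators of $\nabla\cJ(\theta)$ and $\nabla^2\cJ(\theta)$. They satisfy
\[
 \norm{g(x,\theta)}\le B:=UC_g+\widetilde C_g,\qquad
 \norm{H(x,\theta)}\le L:=U(C_g^2+C_h)+2C_g\widetilde C_g+\widetilde C_h .
\]

Throughout, $\eta:=1/(4L)$ and
\[
 P(z):=\Prox_{\eta\cG}(z)=\operatorname*{argmin}_{y}\Big\{\cG(y)+\frac1{2\eta}\norm{y-z}^2\Big\}.
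\]
Recall that $P(z)=\theta$ if and only if $(z-\theta)/\eta\in\partial\cG(\theta)$. Both $P$ and $I-P$ are nonexpansive, and $P$ is the gradient of a convex function. Hence the Jacobian $\nabla P(z)$ exists almost everywhere, and wherever it exists it is symmetric with $0\preceq\nabla P(z)\preceq I$. Let
\[
 \cM_r(z):=\overline{\operatorname{conv}}\,\{\nabla P(z'):\ \norm{z'-z}\le r,\ P\text{ is differentiable at }z'\}.
\]
An \emph{oracle call} returns a value $\cG(\theta)$, a point $P(z)$, or a product $\nabla P(z)u$ at a point where $P$ is differentiable.

\begin{definition}\label{def-sosp}
Let $\epsilon\ge0$, $\gamma\in[0,2L]$ and $r>0$. For $\theta=P(z)$ and a symmetric matrix $M$, consider
\begin{equation}\label{eq-sosp}
 \Big\|\nabla\cJ(\theta)-\frac{z-\theta}{\eta}\Big\|\le\epsilon,\qquad
 M\preceq\big(I+\eta\nabla^2\cJ(\theta)-\eta\gamma I\big)^{-1}.
\end{equation}
We call $\theta$ a \emph{pointwise $(\epsilon,\gamma)$-second-order stationary point} (SOSP) if \eqref{eq-sosp} holds for some $z\in P^{-1}(\theta)$ with $M=\nabla P(z)$. We call it an \emph{$r$-averaged $(\epsilon,\gamma)$-SOSP} if \eqref{eq-sosp} holds for some $z\in P^{-1}(\theta)$ and some $M\in\cM_r(z)$.
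\end{definition}

The first inequality gives $\operatorname{dist}(0,-\nabla\cJ(\theta)+\partial\cG(\theta))\le\epsilon$, which is the first-order measure of \citet{liang}. The second reduces to the familiar conditions when $\cG$ or the constraint is smooth.

\begin{example}[Classical conditions]\label{ex-classical}
If $\cG$ is twice continuously differentiable, then $\nabla P(z)=(I+\eta\nabla^2\cG(\theta))^{-1}$. The pointwise condition says exactly that $\norm{\nabla\cF(\theta)}\le\epsilon$ and $\nabla^2\cF(\theta)\preceq\gamma I$.

Now let $\cG$ be the indicator function of a sublevel set of a smooth convex function $\cG_0$ whose gradient does not vanish on the boundary. At a boundary point $\theta$ we have $z=\theta+\eta\lambda\nabla\cG_0(\theta)$ with $\lambda\ge0$, and the pointwise condition gives
\begin{equation}\label{eq-kkt}
 \norm{\nabla\cJ(\theta)-\lambda\nabla\cG_0(\theta)}\le\epsilon,\qquad
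 \ip{u}{(\nabla^2\cJ(\theta)-\lambda\nabla^2\cG_0(\theta))u}\le\gamma\norm u^2\quad\text{for all }u\perp\nabla\cG_0(\theta).
\end{equation}
To see this, differentiate $P(\theta+\eta\lambda\nabla\cG_0(\theta))=\theta$ along the boundary. This gives $Mw=u$ for $w=(I+\eta\lambda\nabla^2\cG_0(\theta))u$. With $Y=I+\eta\nabla^2\cJ(\theta)-\eta\gamma I$, the relation $0\preceq M\preceq Y^{-1}$ implies $MYM\preceq M$. Hence $\ip u{Yu}\le\ip wu$, which is the second part of \eqref{eq-kkt}.
\end{example}

The next lemma relates the averaged condition to local optimality and to the pointwise condition. It is proved in Appendix \ref{pf-meaning}.

\begin{lemma}\label{lem-meaning}
Suppose that Assumptions \ref{as-reward}--\ref{as-hessian} hold.
\begin{enumerate}
\item Every local maximizer of $\cF$ in $\operatorname{dom}\cG$ is an $r$-averaged $(0,0)$-SOSP for every $r>0$.
\item Let $\gamma\le L$, and let $\theta=P(z)$ be an $r$-averaged $(\epsilon,\gamma)$-SOSP with witness $z$. Suppose that $\nabla P$ exists and stays within $\eta\gamma/2$ of $\nabla P(z)$ on the ball of radius $r$ around $z$. Then $\theta$ is a pointwise $(\epsilon,2\gamma)$-SOSP.
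\end{enumerate}
\end{lemma}

\section{The lower bound for pointwise stationarity}\label{sec-lower}

We construct a smooth function $f$ that has constant negative curvature everywhere outside a target set. A direction of negative curvature is always visible. However, following it typically gains an exponentially small amount and only uncovers the next such direction.

Fix integers $D\ge2$ and $k\ge123$ with $2Dk\le n$. Take disjoint blocks $x^1,y^1,\dots,x^D,y^D\in\R^k$ of the coordinates of $\theta$, and put $h_j:=128^{1-j}$. Let
\[
 \mathsf c(t):=32\cos t-4\cos 2t,\qquad \psi(s):=s-36 .
\]
Then $|\mathsf c|\le36$, $|\mathsf c'|\le40$, $|\mathsf c''|\le48$, and $\mathsf c$ has mean zero over a period. Fix a nonincreasing $C^\infty$ function $\kappa$ with $|\kappa'|\le2$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. Let $\chi(s):=\kappa(s+2)$, so that $\chi=1$ on $(-\infty,-4]$ and $\chi=0$ on $[-3,\infty)$.

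A \emph{node} of depth $j\in\{1,\dots,D\}$ is a binary string $\nu$ of length $j-1$. It carries phase vectors $\omega^\nu,\widetilde\omega^\nu\in[0,2\pi)^k$ and two functions of $\theta$, which we call \emph{locks}:
\[
 a_\nu:=\frac1k\sum_{i=1}^k\mathsf c\Big(\frac{\sqrt k\,x^j_i}{h_j}+\omega^\nu_i\Big),\qquad
 b_\nu:=\frac1k\sum_{i=1}^k\mathsf c\Big(\frac{\sqrt k\,y^j_i}{h_j}+\widetilde\omega^\nu_i\Big).
\]
A lock is \emph{closed} at $\theta$ if its value exceeds $-1$. A lock with unknown random phases is closed at any given point with overwhelming probability. For a node $\nu$ of depth $j$, define recursively
\begin{equation}\label{eq-rec}
\begin{aligned}
 E_\nu:={}&(1-\chi(a_\nu))\big[E_{\nu0}+h_j^2\,\kappa(b_{\nu0})\,\psi(a_\nu)\big]\\
 &+\chi(a_\nu)\big[E_{\nu1}+h_j^2\,\kappa(b_{\nu1})\,\psi(b_\nu)\big]+147\,h_j^2\,\kappa(a_\nu)\,\psi(a_\nu).
\end{aligned}
\end{equation}
There are two conventions. At depth $D$ we set $E_{\nu0}=E_{\nu1}=0$ and $\kappa(b_{\nu0})=\kappa(b_{\nu1})=1$. At the root $\nu=\emptyset$ we replace the second bracket by $0$.

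Thus the lock $a_\nu$ becomes visible once the subtree $\nu0$ has been solved. Opening $a_\nu$ replaces that subtree by the subtree $\nu1$, which uses the same coordinates with new phases and must be solved before $b_\nu$ becomes visible. Accordingly, we order the locks by
\[
 \operatorname{list}(\nu):=\big(\operatorname{list}(\nu0),\,a_\nu,\,\operatorname{list}(\nu1),\,b_\nu\big),\qquad
 (s_1,\dots,s_\Lambda):=\big(\operatorname{list}(0),\,a_\emptyset\big),
\]
where strings of length $D$ have empty lists. There are $\Lambda=2^D-1$ locks, and the target set is $\{s_\Lambda<-4\}$. The geometry of the construction is described next; see Appendix \ref{pf-geometry} for the proof.

\begin{lemma}\label{lem-geometry}
There is an absolute constant $\gamma_0\in(0,1/8]$ such that, for all $D$, $k$ and all phases, the $C^\infty$ function $f:=\gamma_0E_\emptyset$ has the following properties.
\begin{enumerate}
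\item $|f|$, $\norm{\nabla f}$ and $\norm{\nabla^2f}$ are at most $1/2$ on $\R^n$.
\item If $s_\Lambda(\theta)\ge-4$, then $\ip u{\nabla^2f(\theta)u}\le-4\gamma_0\norm u^2$ for all $u$ in some two-dimensional subspace.
\item Every critical point of $f$ is a global minimizer or has a Hessian eigenvalue at most $-4\gamma_0$.
\end{enumerate}
\end{lemma}

A \emph{local query} at $\theta$ returns the restriction of $f$ to the ball of radius $r_0:=h_D/100$ around $\theta$. In particular, it reveals the derivatives of all orders. The following lemma is proved in Appendix \ref{pf-hiding}.

\begin{lemma}\label{lem-hiding}
Let $k\ge22000D$, and let all phases be independent and uniform. The output $\hat\theta$ of any randomized algorithm that makes at most $\Lambda-1$ local queries satisfies $s_\Lambda(\hat\theta)>-1/2$ with probability at least $1-2^{-D}$.
\end{lemma}

We now hide $f$ in the regularizer. Put $\cG_0:=\frac12\norm\cdot^2+f$, so that $\frac12I\preceq\nabla^2\cG_0\preceq\frac32I$.

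\begin{theorem}\label{thm-lower}
There are absolute constants $c,R,n_0>0$ such that the following holds for all $n\ge n_0$. There is an expected reward $\cJ$ that satisfies Assumptions \ref{as-reward}--\ref{as-hessian} with absolute constants and equals $\frac12\norm\theta^2$ for $\norm\theta\le2R$. Consider either of the families
\[
 \text{(a)}\ \ \cG=\cG_0,\qquad\qquad \text{(b)}\ \ \cG=\text{the indicator function of }C:=\{\cG_0\le R^2/2\},
\]
indexed by the phases. In both, $\cF^*-\cF(0)\le R^2$. For every randomized algorithm that knows $\cJ$ and makes at most $2^{c\sqrt n}$ oracle calls, there is a member of the family on which, with probability at least $1-2^{-c\sqrt n}$, the output is at distance more than $1/12$ from every pointwise $(1,\gamma_0)$-SOSP.
\end{theorem}

The proof is in Appendix \ref{pf-lower}. It also allows proximal mappings with arbitrary step sizes. In case (b), the body $C$ lies between the balls of radii $\sqrt{R^2-1}$ and $\sqrt{R^2+1}$, and $P$ is the projection onto $C$.

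\begin{remark}[Benign landscapes]
Lemmas \ref{lem-geometry} and \ref{lem-hiding} also apply to unconstrained minimization. The function $f$ has a Lipschitz gradient, no spurious local minima, and only strict saddles, all with absolute constants. Yet no algorithm can approach a minimizer with $2^{o(\sqrt n)}$ queries. So the Lipschitz Hessian assumed in the theory of saddle-point escape cannot simply be dropped.
\end{remark}

\section{Averaged stationarity via covariance adaptation}\label{sec-upper}

Smoothing $P$ isotropically at radius $r$ gives a Jacobian whose Lipschitz constant may be of order $\sqrt n/r$. Standard escape methods then have bounds that are polynomial in $n$. We instead learn the covariance of the perturbation from the Jacobians seen so far.

Fix $\theta\in\operatorname{dom}\cG$, a vector $g$, and a symmetric matrix $\widehat H$ with $\norm{\widehat H}\le L$. Define
\begin{equation}\label{eq-model}
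\begin{gathered}
 z:=\theta+\eta g,\qquad S:=I+\eta\widehat H,\qquad \cB(M):=SMS-S,\\
 \widehat\cF(y):=\ip g{y-\theta}+\tfrac12\ip{y-\theta}{\widehat H(y-\theta)}-\cG(y)+\cG(\theta).
\end{gathered}
\end{equation}
The function $\widehat\cF$ is a model of the gain $\cF(y)-\cF(\theta)$. Since $\frac34I\preceq S\preceq\frac54I$, we have
\begin{equation}\label{eq-Bbounds}
 -\tfrac54I\preceq\cB(M)\preceq\tfrac5{16}I\qquad\text{whenever }0\preceq M\preceq I .
\end{equation}
Also $\cB(M)\preceq0$ is equivalent to $M\preceq S^{-1}$. The next lemma expresses the gain from a Gaussian perturbation through Jacobians at random points. The identity has no remainder term, so it needs no continuity of $\nabla P$. See Appendix \ref{pf-gauss} for the proof.

\begin{lemma}\label{lem-gauss}
There is a function $e:\R^n\to\R$ with a Lipschitz gradient such that $e(0)\ge0$, $e(d)\le\eta\widehat\cF(P(z+Sd))$ for all $d$, and $\nabla^2e(d)=\cB(\nabla P(z+Sd))$ almost everywhere. If $d\sim N(0,\Sigma)$ with $\Sigma\succ0$, and $\tau$ is independent and uniform on $[0,1]$, then
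\begin{equation}\label{eq-gauss}
 \E[e(d)]-e(0)=\tfrac12\,\E\big\langle\cB(\nabla P(z+\sqrt\tau\,Sd)),\Sigma\big\rangle .
\end{equation}
\end{lemma}

Algorithm \ref{alg-escape} keeps an average $M$ of Jacobians. It uses the power method to concentrate $\Sigma$ on the directions in which $\cB(M)$ is largest. If perturbations with this covariance give no gain, then \eqref{eq-gauss} shows that a newly sampled Jacobian is, in expectation, better in those directions. It is then mixed into $M$. Given $\gamma\in(0,L]$, $r>0$ and $\delta_0\in(0,1)$, the parameters are
\begin{equation}\label{eq-params}
\begin{gathered}
 \beta:=\frac{\eta\gamma}{100},\qquad \ell:=\log\frac2{\beta^2},\qquad \sigma^2:=\frac{r^2}{32\ell},\qquad \Gamma:=\frac{\gamma}{3200\ell},\qquad p:=\Big\lceil\frac1\beta\log\frac{2n}{\delta_0}\Big\rceil,\\
 q:=2p+1,\qquad \alpha:=\frac\beta{2q},\qquad K:=\Big\lceil\frac q\alpha\Big\rceil,\qquad m:=\Big\lceil\frac{2\ell}\beta\log\frac{2K}{\delta_0}\Big\rceil .
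\end{gathered}
\end{equation}

\begin{algorithm}[htb]
\caption{The covariance-adapted escape step}\label{alg-escape}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta$, $g$, $\widehat H$, and the quantities in \eqref{eq-model} and \eqref{eq-params}.
\STATE Set $M=\nabla P(z')$, where $z'$ is uniform in the ball of radius $r$ around $z$.
\FOR{$i=1,\dots,K$}
\STATE Set $A=I+\frac12\cB(M)$ and $Z=\frac1m\sum_{j=1}^m\norm{A^p\xi_j}^2$, with independent $\xi_j\sim N(0,I)$.
\STATE Draw $d_0,\dots,d_m$ independently from $N(0,\Sigma)$, where $\Sigma=\sigma^2A^{2p}/Z$.
\STATE For each $j\ge1$ with $\norm{d_j}\le r/2$, compute the two points $y=P(z\pm Sd_j)$. If one of them satisfies $\widehat\cF(y)\ge\Gamma r^2$, \textbf{return} this point $y$.
\STATE Draw $\tau$ uniformly from $[0,1]$. If $\norm{d_0}\le r/2$, set $M\leftarrow(1-\alpha)M+\alpha\nabla P(z+\sqrt\tau\,Sd_0)$.
\ENDFOR
\STATE \textbf{Output:} the matrix $M$.
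\end{algorithmic}
\end{algorithm}

No matrix has to be formed. The average $M$ is stored as a weighted list of at most $K+1$ points, and each $d_j$ is generated as $\sigma A^p\xi/\sqrt Z$. The stored points have densities, so their Jacobians exist almost surely. From now on, $\tO$ hides factors that are polylogarithmic in $n$, in the inverse failure probability, and in the other parameters. The following lemma is proved in Appendix \ref{pf-escape}.

\begin{lemma}\label{lem-escape}
Algorithm \ref{alg-escape} makes $\tO((L/\gamma)^8)$ oracle calls and products with $\widehat H$. With probability at least $1-3\delta_0$, it returns either
\begin{enumerate}
\item a point $y$ with $\norm{y-P(z)}\le5r/8$ and $\widehat\cF(y)\ge\Gamma r^2$, or
\item a matrix $M\in\cM_r(z)$ with $M\preceq(S-\frac15\eta\gamma I)^{-1}$.
\end{enumerate}
\end{lemma}

Algorithm \ref{alg-main} takes proximal gradient steps and calls Algorithm \ref{alg-escape} when they become short. Every sample is used at the parameter from which it was drawn, so no importance weights occur. Let $\Delta\ge\cF^*-\cF(\theta^0)$. We first replace $r$ by $\min\{r,\Gamma/\rho\}$, which only strengthens the guarantee, and then set
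\begin{equation}\label{eq-params2}
\begin{gathered}
 \zeta:=\frac{\min\{\epsilon,\Gamma r\}}6,\qquad T:=\Big\lfloor\frac{L\Delta}{2\zeta^2}\Big\rfloor+1,\qquad \delta_0:=\frac\delta{5T},\\
 N_1:=\Big\lceil\frac{6B^2}{\zeta^2}\log\frac{2n}{\delta_0}\Big\rceil,\qquad N_2:=\Big\lceil\frac{30L^2}{\Gamma^2}\log\frac{2n}{\delta_0}\Big\rceil .
\end{gathered}
\end{equation}

\begin{algorithm}[htb]
\caption{The variance-reduced proximal gradient method with escape steps}\label{alg-main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta^0\in\operatorname{dom}\cG$ and the parameters in \eqref{eq-params} and \eqref{eq-params2}.
\STATE Let $g^0$ be the mean of $g(x,\theta^0)$ over $N_1$ samples from $\pi_{\theta^0}$. Set $\mathrm{len}=0$.
\FOR{$t=0,\dots,T-1$}
\STATE Set $z^t=\theta^t+\eta g^t$.
\IF{$\norm{P(z^t)-\theta^t}>\zeta/L$}
\STATE Set $\theta^{t+1}=P(z^t)$.
\ELSE
\STATE Let $\widehat H$ be the mean of $H(x,\theta^t)$ over $N_2$ samples from $\pi_{\theta^t}$. Run Algorithm \ref{alg-escape} on $(\theta^t,g^t,\widehat H)$.
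\STATE If it returns a point $y$, set $\theta^{t+1}=y$. Otherwise stop and \textbf{output} $\hat\theta=P(z^t)$.
\ENDIF
\STATE Set $u=\theta^{t+1}-\theta^t$ and $\mathrm{len}\leftarrow\mathrm{len}+\norm u$.
\IF{$\mathrm{len}>B/L$}
\STATE Let $g^{t+1}$ be the mean of $g(x,\theta^{t+1})$ over $N_1$ samples from $\pi_{\theta^{t+1}}$. Set $\mathrm{len}=0$.
\ELSE
\STATE Set $N_u=\lceil N_1L\norm u/B\rceil$. Draw independent uniform $\tau_j\in[0,1]$ and $x_j\sim\pi_{\theta^t+\tau_ju}$, and set
\[ g^{t+1}=g^t+\frac1{N_u}\sum_{j=1}^{N_u}H(x_j,\theta^t+\tau_ju)\,u. \]
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-upper}
Suppose that Assumptions \ref{as-reward}--\ref{as-hessian} hold, and let $\cG$ be any closed proper convex function. Let $0<\epsilon\le B$, $0<\gamma\le L$, $0<r\le\gamma/\rho$ and $\delta\in(0,1)$, and put $\bar\epsilon:=\min\{\epsilon,\gamma r\}$. With probability at least $1-\delta$, Algorithm \ref{alg-main} outputs an $r$-averaged $(\epsilon,\gamma)$-SOSP after
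\[
 \tO\Big(\frac{BL\Delta}{\bar\epsilon^3}+\frac{B^2}{\bar\epsilon^2}+\Big(1+\frac\Delta{\gamma r^2}\Big)\frac{L^2}{\gamma^2}\Big)\ \text{samples}
 \quad\text{and}\quad
 \tO\Big(\frac{L\Delta}{\bar\epsilon^2}+\Big(1+\frac\Delta{\gamma r^2}\Big)\frac{L^8}{\gamma^8}\Big)\ \text{oracle calls}.
\]
In particular, for $\gamma=\sqrt{\rho\epsilon}$ and $r=\sqrt{\epsilon/\rho}$, the sample complexity is $\tO(\epsilon^{-3})$.
\end{theorem}

The proof is in Appendix \ref{pf-upper}. On the instances of Theorem \ref{thm-lower}, with constant tolerances, the averaged condition therefore takes $\operatorname{polylog}(n)$ oracle calls, while the pointwise condition takes $2^{\Omega(\sqrt n)}$. For two common classes of regularizers this gap disappears; see Appendix \ref{pf-pointwise}.

\begin{corollary}\label{cor-pointwise}
Under the assumptions of Theorem \ref{thm-upper}, the following hold with probability at least $1-\delta$.
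\begin{enumerate}
\item If $\nabla P$ is $\rho_P$-Lipschitz and $r=\min\{\gamma/\rho,\eta\gamma/(2\rho_P)\}$, then the output is a pointwise $(\epsilon,2\gamma)$-SOSP. For fixed $\rho_P$ and $\gamma=\sqrt{\rho\epsilon}$, this takes $\tO(\epsilon^{-3})$ samples.
\item If $\cG(\theta)=\sum_{i=1}^n\cG_i(\theta_i)$ with arbitrary closed proper convex $\cG_i$, then a pointwise $(2\epsilon,2\gamma)$-SOSP can be computed. The numbers of samples and oracle calls are polynomial in $B,L,\rho,\Delta,1/\epsilon,1/\gamma$ and $\log(n/\delta)$.
\end{enumerate}
\end{corollary}

The first case applies when $\cG$ has a Lipschitz Hessian. By Moreau's identity it also applies when the conjugate of $\cG$ has one, as for the negative entropy on a product of simplices.

\section{Conclusions}\label{sec-conclusions}

We have shown that convexity of the regularizer is not enough for reaching the classical second-order conditions of \eqref{eq-problem} efficiently. It is enough once the curvature of the regularizer is averaged over a small ball. In that case $\tO(\epsilon^{-3})$ samples suffice, with no condition on importance weights.

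Several limitations remain. We do not know whether the lower bound can be raised to $2^{\Omega(n)}$. Our method uses products with the Jacobian of the proximal mapping, and we have not obtained a nearly dimension-free bound from proximal values alone. The exponent $8$ in the number of oracle calls is not optimized, and we have run no experiments. Finally, the averaged condition carries less information when $\nabla P$ oscillates at scales below $r$, as it does in the hard instances.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem-meaning}}\label{pf-meaning}
\begin{proof}
\emph{Part 1.} We use Lemma \ref{lem-gauss}, whose proof does not depend on the present lemma. Let $\theta$ be a local maximizer, and take $g=\nabla\cJ(\theta)$ and $\widehat H=\nabla^2\cJ(\theta)$ in \eqref{eq-model}. Then $g\in\partial\cG(\theta)$, so $P(z)=\theta$ and $\norm{P(z+Sd)-\theta}\le\frac54\norm d$. Local maximality and Assumption \ref{as-hessian} give, for small $d$,
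\[
 e(d)-e(0)\le\eta\widehat\cF(P(z+Sd))\le C_1\norm d^3 .
\]
Since $e$ grows at most quadratically, the bound $e(d)-e(0)\le C_1\norm d^3$ holds for all $d$ after enlarging $C_1$.

Fix $X\succ0$ with $\tr X=1$, apply \eqref{eq-gauss} with $\Sigma=t^2X$, and let $t\to0$. The left side is at most $O(t^3)$, and the sampled Jacobian belongs to $\cM_r(z)$ with probability tending to one. By \eqref{eq-Bbounds}, it follows that $\min_{M\in\cM_r(z)}\ip{\cB(M)}X\le0$. By continuity, this holds for all $X\succeq0$ of trace one. The set $\cM_r(z)$ is compact and convex, so the minimax theorem gives $M\in\cM_r(z)$ with $\cB(M)\preceq0$, that is, $M\preceq S^{-1}$.

\emph{Part 2.} The matrix $M$ in \eqref{eq-sosp} satisfies $\nabla P(z)\preceq M+\frac12\eta\gamma I$. Every eigenvalue $s\in[\frac34,\frac54]$ of $I+\eta\nabla^2\cJ(\theta)$ satisfies
\[
 \frac1{s-2\eta\gamma}-\frac1{s-\eta\gamma}\ge\frac{\eta\gamma}{s^2}\ge\frac{\eta\gamma}2 .
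\]
Hence $\nabla P(z)\preceq(I+\eta\nabla^2\cJ(\theta)-2\eta\gamma I)^{-1}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem-geometry}}\label{pf-geometry}
\begin{proof}
Locks take values in $[-36,36]$, where $-72\le\psi\le0$. Suppose that $\nu$ has depth $j$ and $E_{\nu0},E_{\nu1}\in[-h_j^2,0]$. Then both brackets in \eqref{eq-rec} lie in $[-73h_j^2,0]$, and
\[
 0\ge E_\nu\ge-(73+147\cdot72)h_j^2\ge-(128h_j)^2 .
\]
By induction from depth $D$, these bounds hold at every node.

\emph{Part 1.} All implied constants below are absolute. Let $\nabla_l$ denote differentiation in $(x^l,y^l)$. A lock $s$ of depth $l$ satisfies $\norm{\nabla s}\le40/h_l$ and $\norm{\nabla^2s}\le48/h_l^2$. Rewrite \eqref{eq-rec} as
\[
 E_\nu=(1-\chi(a_\nu))E_{\nu0}+\chi(a_\nu)E_{\nu1}+h_j^2\,\Phi(a_\nu,b_\nu,b_{\nu0},b_{\nu1}).
\]
Here $\Phi$ is one of three fixed smooth functions, according to whether $\nu$ is the root, an inner node or a leaf, and $E_{\nu1}$ is read as $0$ at the root. We claim that
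\begin{equation}\label{eq-derivs}
 \norm{\nabla_lE_\nu}=O(h_l),\qquad \norm{\nabla_l\nabla_{l'}E_\nu}=O(h_{l'}/h_l)\qquad(j\le l\le l').
\end{equation}

For the first bound, fix $l$ and move up the tree. If $j=l$, the children do not depend on $(x^l,y^l)$ and have size at most $h_l^2$, so the chain rule gives the bound. If $j=l-1$, the derivative is a convex combination of the children's derivatives plus a term $O(h_{l-1}^2/h_l)=O(h_l)$ from $\Phi$. If $j<l-1$, it is just a convex combination of the children's derivatives, so the constant does not grow.

For the second bound, start again with $j=l$. If $l'=l$, the chain rule gives $O(1)$. If $l'>l$, the first two terms contribute $\nabla\chi(a_\nu)\,\nabla_{l'}(E_{\nu1}-E_{\nu0})^\top$, which is $O(h_{l'}/h_l)$ by the first bound. The term with $\Phi$ contributes $O(1)$ if $l'=l+1$, and nothing for larger $l'$. If $j=l-1$, we get a convex combination plus a term $O(1)$ that is present only when $l'=l$. If $j<l-1$, we get a convex combination alone. This proves \eqref{eq-derivs}.

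Since the $h_l$ decrease geometrically, $\norm{\nabla E_\emptyset}=O(1)$. The norms of the blocks of $\nabla^2E_\emptyset$ form a symmetric matrix with row sums $O(1)$, so $\norm{\nabla^2E_\emptyset}=O(1)$. Part 1 follows for a small enough absolute constant $\gamma_0$.

\emph{Part 2.} We first prove a fact about a single lock $s$ of depth $j$.
\begin{quote}
$(\ast)$ If $\Psi$ is smooth and, at some point, $s\ge-4$ and $\Psi'(s)\ge h_j^2$, then at this point the Hessian of $\Psi(s)$ is at most $-4I$ on a two-dimensional subspace of the block of $s$.
\end{quote}
Write $s=\frac1k\sum_i\mathsf c(t_i)$. Since $s\ge-4$ and $\mathsf c\le36$, at least $k/41\ge3$ indices have $\mathsf c(t_i)\ge-5$. With $w=\cos t$, we have $\mathsf c(t)=32w-8w^2+4$ and $\mathsf c''(t)=32w^2-32w-16$. So $\mathsf c(t)\ge-5$ forces $w\in[-9/32,1]$, and then $\mathsf c''(t)\le-4$. The Hessian of $\Psi(s)$ in the block of $s$ is
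\[
 \frac{\Psi'(s)}{h_j^2}\operatorname{diag}(\mathsf c''(t_i))+\Psi''(s)\,\nabla s\,\nabla s^\top .
\]
The vectors that are supported on three such indices and orthogonal to $\nabla s$ form a subspace of dimension at least two. This proves $(\ast)$.

Next we prove the following by induction from depth $D$. \emph{Let $\nu\neq\emptyset$ have depth $j$, and let $\Omega$ be smooth and nondecreasing. Wherever $b_\nu\ge-4$, the Hessian of $E_\nu+\Omega(b_\nu)$ is at most $-4I$ on a two-dimensional subspace of one block of depth at least $j$.} In each of the three cases below we vary one block and freeze the others.

\emph{Case 1: $a_\nu>-3$.} Near the point $\chi(a_\nu)=0$, so
\[
 E_\nu=E_{\nu0}+h_j^2\kappa(b_{\nu0})\psi(a_\nu)+147h_j^2\kappa(a_\nu)\psi(a_\nu).
\]
If $j<D$ and $b_{\nu0}\ge-4$, apply the induction hypothesis to $\nu0$ and the function $h_j^2\psi(a_\nu)\kappa(\cdot)$. This function is nondecreasing because $\psi(a_\nu)\le0$, and the remaining terms do not depend on blocks deeper than $j$. Otherwise $\kappa(b_{\nu0})=1$. The dependence on $x^j$ is then through $\Psi(a_\nu)$ with $\Psi=h_j^2(1+147\kappa)\psi$. Since $\Psi'=h_j^2(1+147\kappa+147\kappa'\psi)\ge h_j^2$ on $[-36,36]$, fact $(\ast)$ applies.

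\emph{Case 2: $-4\le a_\nu\le-3$.} Near the point $\kappa(a_\nu)=1$. The dependence on $x^j$ is through a function $\Psi(a_\nu)$. The two brackets in \eqref{eq-rec} differ by at most $73h_j^2$, the first is nondecreasing in $a_\nu$, and the second does not depend on it. Hence $\Psi'(a_\nu)\ge147h_j^2-2\cdot73h_j^2=h_j^2$, and $(\ast)$ applies.

\emph{Case 3: $a_\nu<-4$.} Near the point,
\[
 E_\nu=E_{\nu1}+h_j^2\kappa(b_{\nu1})\psi(b_\nu)+147h_j^2\psi(a_\nu).
\]
If $j<D$ and $b_{\nu1}\ge-4$, apply the induction hypothesis to $\nu1$ as in Case 1. Otherwise $\kappa(b_{\nu1})=1$, and the dependence on $y^j$ is through $\Psi(b_\nu)$ with $\Psi=h_j^2\psi+\Omega$. Since $\Psi'\ge h_j^2$ and $b_\nu\ge-4$, fact $(\ast)$ applies.

This completes the induction. Cases 1 and 2 do not use $b_\nu$, and they apply unchanged to the root. They cover all points with $s_\Lambda=a_\emptyset\ge-4$, which proves Part 2.

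\emph{Part 3.} By Part 2, it suffices to consider critical points with $a_\emptyset<-4$, where $E_\emptyset=147\psi(a_\emptyset)$. Since $\mathsf c'(t)=-16\sin t\,(2-\cos t)$, every angle $t_i$ of $a_\emptyset$ is $0$ or $\pi$ modulo $2\pi$. If some angle is $0$, then $\mathsf c''(0)=-16$ gives the required eigenvalue. Otherwise $a_\emptyset=-36$ and $E_\emptyset=-147\cdot72$. This is the global minimum, because $E_\emptyset\ge-73-147\cdot40$ wherever $a_\emptyset\ge-4$.
\end{proof}

\subsection{Proof of Lemma \ref{lem-hiding}}\label{pf-hiding}
\begin{proof}
Let $f^{[t]}$ be obtained from the formula for $f$ by replacing every lock $s_l$ with $l>t$ by the constant $0$. It depends only on the phases of $s_1,\dots,s_t$. We claim that
\begin{equation}\label{eq-chain}
 f=f^{[t]}\quad\text{at every point where }s_t,\dots,s_\Lambda\text{ are all closed}.
\end{equation}
A lock enters $f$ through $\kappa$, $\chi$ and $\psi$. The functions $\kappa$ and $\chi$ vanish at a closed lock and at $0$. So it suffices to check that, for $l\ge2$, every occurrence of $\psi(s_l)$ is multiplied by $\kappa(s_l)$, $\kappa(s_{l-1})$ or $\chi(s_{l-1})$. This is clear for the last term of \eqref{eq-rec}. The other occurrences are as follows.
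\begin{itemize}
\item At depth less than $D$, the terms $\psi(a_\nu)$ and $\psi(b_\nu)$ are multiplied by $\kappa(b_{\nu0})$ and $\kappa(b_{\nu1})$. These locks are the predecessors of $a_\nu$ and $b_\nu$.
\item At depth $D$, the term $\psi(b_\nu)$ is multiplied by $\chi(a_\nu)$, and $a_\nu$ is the predecessor of $b_\nu$.
\item At depth $D$, either $a_\nu=s_1$, or $\nu=\mu10\cdots0$ for some node $\mu$. In the latter case the predecessor of $a_\nu$ is $a_\mu$, and all of $E_{\mu1}$ is multiplied by $\chi(a_\mu)$.
\end{itemize}
This proves \eqref{eq-chain}.

Fix the random seed of the algorithm. We may assume that it makes exactly $\Lambda-1$ queries. Consider the simulated run in which the $t$-th query is answered using $f^{[t]}$. Let $\theta_1,\dots,\theta_{\Lambda-1}$ be its query points and $\theta_\Lambda$ its output. The point $\theta_t$ is independent of the phases of $s_l$ for $l\ge t$. Given $\theta_t$, the value $s_l(\theta_t)$ is therefore a mean of $k$ independent centered variables in $[-36,36]$. By Hoeffding's inequality,
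\[
 \PP\big(s_l(\theta_t)\le-\tfrac12\text{ for some }t\le l\big)\le\Lambda^2\exp\Big(-\frac{k}{2\cdot72^2}\Big)\le2^{-D}.
\]
Suppose that this event does not occur. Within distance $r_0$ of $\theta_t$, a lock changes by at most $40r_0/h_D<1/2$. So $s_t,\dots,s_\Lambda$ are closed on the whole $t$-th query ball, and by \eqref{eq-chain} the simulated answer is the true one. By induction on $t$, the real run equals the simulated run. Its output satisfies $s_\Lambda(\theta_\Lambda)>-1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-lower}}\label{pf-lower}
\begin{proof}
Take $D=\lfloor\sqrt n/250\rfloor$ and $k=\lfloor n/(2D)\rfloor\ge22000D$. The constant $R\ge4$ is fixed below.

\emph{The expected reward.} Fix a concave $C^\infty$ function $\varphi$ with $\varphi(t)=t$ for $t\le2$ that is constant for $t\ge3$. Write $t=\norm\theta^2/(2R^2)$. Consider two actions, with $\pi_\theta(1)=(1+\varphi(t))/5\in[\frac15,\frac45]$, $\cR(1)=4R^2$ and $\cR(0)=-R^2$. Then $\cJ(\theta)=R^2\varphi(t)$. The first three derivatives of $\theta\mapsto\varphi(t)$ are bounded independently of $n$, so Assumptions \ref{as-reward}--\ref{as-hessian} hold with absolute constants. Since $0\le\cJ\le\frac12\norm\cdot^2$ and $|f|\le\frac12$, we have $\cF^*-\cF(0)\le R^2$ in both cases.

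\emph{Every pointwise $(1,\gamma_0)$-SOSP lies in the target set.} Suppose that $\theta$ is such a point and $s_\Lambda(\theta)\ge-4$. Let $V$ be the subspace from Lemma \ref{lem-geometry}(2).

In case (a), $\cF=-f-Q$ with $Q:=\frac12\norm\cdot^2-\cJ$, and
\[
 \nabla Q=(1-\varphi'(t))\,\theta,\qquad \nabla^2Q\preceq\big(1-\varphi'(t)+2t|\varphi''(t)|\big)I .
\]
From $\norm{\nabla\cF(\theta)}\le1$ we get $\norm{\nabla Q(\theta)}\le3/2$. Either $\norm\theta\le2R$ and $\varphi'(t)=1$, or $\norm\theta>2R$; in both situations $1-\varphi'(t)\le1/R$, and hence $t<3$. The function $\varphi''$ vanishes wherever $\varphi'$ attains its maximum $1$. By compactness of $[0,3]$, we get $\nabla^2Q(\theta)\preceq\gamma_0I$ once $R$ is a large enough absolute constant. Then $\nabla^2\cF(\theta)$ is at least $3\gamma_0I$ on $V$, which contradicts Example \ref{ex-classical}.

In case (b), $\nabla\cJ(\theta)=\theta$ and $\nabla^2\cJ(\theta)=I$. An interior point of $C$ has $\nabla P=I$ and violates \eqref{eq-sosp}. So $\theta$ is on the boundary, $\norm{\nabla\cG_0(\theta)}\ge R-3/2$, and \eqref{eq-kkt} holds. Since
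\[
 \theta-\lambda\nabla\cG_0(\theta)=(1-\lambda)\nabla\cG_0(\theta)-\nabla f(\theta),
\]
we get $|1-\lambda|\le3/(2R-3)\le\gamma_0$ for large $R$. As $V$ is two-dimensional, it contains a unit vector $u\perp\nabla\cG_0(\theta)$. For this vector,
\[
 \ip u{(I-\lambda\nabla^2\cG_0(\theta))u}\ge1-\lambda+4\lambda\gamma_0>\gamma_0,
\]
which contradicts \eqref{eq-kkt}.

\emph{An oracle call can be answered with $O(D^2)$ local queries.} A value of $\cG$ takes one query. For $z\in\R^n$ and $\mu\in[0,1]$, let $\theta_\mu$ be the fixed point of the $\frac12$-contraction
\[
 \theta\mapsto\mu z-(1-\mu)\nabla f(\theta).
\]
Then $\norm{\theta_\mu-\mu z}\le\frac12$, and $\theta_\mu=\Prox_{\lambda\cG_0}(z)$ for $\mu=1/(1+\lambda)$. Starting from $\mu z$, we come within $r_0/2$ of $\theta_\mu$ after $O(\log(1/r_0))=O(D)$ iterations. One more local query reveals $f$ on a neighborhood of $\theta_\mu$. This determines $\theta_\mu$ exactly, since it is the unique fixed point, and it determines the Jacobian of the proximal mapping at $z$. This settles case (a).

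In case (b), one query at $z$ suffices if $z\in C$. If $z\notin C$, then $\norm z\ge1$, and by the optimality conditions $P(z)=\theta_\mu$ for any $\mu$ with $\cG_0(\theta_\mu)=R^2/2$. The point $\theta_\mu$ is interior to $C$ for $\mu=0$, and outside $C$ for $\mu=\min\{1,(R+2)/\norm z\}$. The fixed-point equation gives $\norm{\theta_\mu-\theta_{\mu'}}\le4\norm z\,|\mu-\mu'|$. So $O(D)$ bisection steps on this interval locate $P(z)$ to within $r_0/2$. One more local query reveals $C$ near $P(z)$, which determines $P(z)$ and $\nabla P(z)$.

\emph{Conclusion.} For small $c$ and large $n_0$, an algorithm with at most $2^{c\sqrt n}$ oracle calls can thus be simulated with at most $\Lambda-1$ local queries. Its samples can be generated from its own randomness, since the policy and the reward do not depend on the phases. By Lemma \ref{lem-hiding} and averaging, there is a fixed choice of phases for which $s_\Lambda(\hat\theta)>-1/2$ with probability at least $1-2^{-D}\ge1-2^{-c\sqrt n}$. The lock $s_\Lambda$ is $40$-Lipschitz, so such an output is at distance at least $3.5/40>1/12$ from the target set.
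\end{proof}

\subsection{Proof of Lemma \ref{lem-gauss}}\label{pf-gauss}
\begin{proof}
Let $W(u):=\frac12\norm u^2-\eta\ip gu+\eta\cG(\theta+u)-\eta\cG(\theta)$. This function is strongly convex with $W(0)=0$, and its conjugate satisfies $\nabla W^*(w)=P(z+w)-\theta$. Define
\[
 e(d):=W^*(Sd)-\tfrac12\ip d{Sd}.
\]
Then $e(0)\ge-W(0)=0$ and $\nabla e(d)=S(P(z+Sd)-\theta-d)$. This gradient is Lipschitz and gives the stated Hessian. For $u=P(z+Sd)-\theta$ we have $W(u)=\ip{Sd}u-W^*(Sd)$, so
\[
 \eta\widehat\cF(\theta+u)=\tfrac12\ip u{Su}-W(u)=e(d)+\tfrac12\ip{u-d}{S(u-d)}\ge e(d).
\]
Finally, Gaussian integration by parts holds for Lipschitz functions. For $\tau\in(0,1]$ it gives
\[
 \frac{\mathrm d}{\mathrm d\tau}\E[e(\sqrt\tau\,d)]=\frac1{2\sqrt\tau}\,\E\ip{\nabla e(\sqrt\tau\,d)}d=\frac12\,\E\ip{\nabla^2e(\sqrt\tau\,d)}\Sigma .
\]
Integrating over $\tau$ proves \eqref{eq-gauss}.
\end{proof}

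\subsection{Proof of Lemma \ref{lem-escape}}\label{pf-escape}
\begin{proof}
A product with $A$ takes at most $K+1$ oracle calls and $O(1)$ products with $\widehat H$. A round uses $(2m+1)p$ products with $A$. The total is $O(K^2mp)=\tO(\beta^{-8})$. By construction, a returned point satisfies item 1, and a returned matrix lies in $\cM_r(z)$. It remains to bound the probability of returning a matrix that violates item 2.

The updates of $M$ do not use $d_1,\dots,d_m$, so for the analysis we let all $K$ rounds run regardless of the tests. Note that $\beta\le1/400$ and $\eta\Gamma r^2=\beta\sigma^2$. By \eqref{eq-Bbounds}, $\frac38I\preceq A\preceq\frac{37}{32}I$ in every round.

\emph{Step 1: good rounds.} Let $G(d):=\frac12(e(d)+e(-d))-e(0)$. By \eqref{eq-Bbounds}, $G(d)\le\norm d^2/6$. By Lemma \ref{lem-gauss}, the test in line 6 succeeds if some $d_j$ with $j\ge1$ lies in
\[
 \mathcal D:=\{d:\ \norm d\le r/2,\ G(d)\ge\beta\sigma^2\}.
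\]
Call a round \emph{good} if its covariance $\Sigma$ satisfies
\[
 \tfrac12\sigma^2\le\tr\Sigma\le2\sigma^2\qquad\text{and}\qquad\PP_{d\sim N(0,\Sigma)}(d\in\mathcal D)\le\frac\beta{2\ell}.
\]

Given $A$, the ratio $Y=Z/\tr A^{2p}$ has the form $\sum_iw_i\xi_i^2$ with independent standard Gaussian $\xi_i$, where $0\le w_i\le1/m$ and $\sum_iw_i=1$. \citet[Lemma 1]{laurent} show that, for $x>0$, each of the events
\[
 Y-1\ge2\norm w_2\sqrt x+2\norm w_\infty x\qquad\text{and}\qquad Y-1\le-2\norm w_2\sqrt x
\]
has probability at most $\exp(-x)$. With $x=m/16$, the trace condition therefore fails in some round with probability at most $2K\exp(-m/16)\le\delta_0$. The probability that some round violates the second condition and yet has no successful test is at most $K\exp(-m\beta/(2\ell))\le\delta_0$. So, outside an event of probability $2\delta_0$, a matrix is returned only if all rounds are good.

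\emph{Step 2: the new Jacobian in a good round.} Condition on the past and on $Z$, suppose that the round is good, and let $d\sim N(0,\Sigma)$. Jensen's inequality gives $\E\exp(\norm d^2/(4\tr\Sigma))\le\sqrt2$. Since $(r/2)^2=8\ell\sigma^2$, it follows that
\[
 \PP(\norm d>r/2)\le\sqrt2\exp(-\ell)\le\beta^2 .
\]
Also $\E\norm d^4\le3(\tr\Sigma)^2\le12\sigma^4$. We split $\E[G(d)]$ over $\mathcal D$, the rest of the ball of radius $r/2$, and its exterior, and use the Cauchy--Schwarz inequality on the last part:
\[
 \E[e(d)]-e(0)=\E[G(d)]\le\frac\beta{2\ell}\cdot\frac{8\ell\sigma^2}6+\beta\sigma^2+\frac{\sqrt{12}\,\sigma^2\beta}6\le3\beta\sigma^2 .
\]
By \eqref{eq-gauss}, $\E\ip{\cB(\nabla P(z+\sqrt\tau Sd_0))}\Sigma\le6\beta\sigma^2\le12\beta\tr\Sigma$.

Let $M'$ be this Jacobian if $\norm{d_0}\le r/2$, and let $M'=M$ otherwise. By \eqref{eq-Bbounds}, the replacement changes the expectation by at most $2\beta^2\tr\Sigma$. Put $A':=I+\frac12\cB(M')$. Since $\Sigma$ is a multiple of $A^{q-1}$, we obtain
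\begin{equation}\label{eq-drift}
 \E\tr(A^{q-1}A')\le(1+7\beta)\tr A^{q-1}.
\end{equation}

\emph{Step 3: the potential $\tr A^q$.} The update replaces $A$ by $A_\alpha$, where $A_t:=A+tV$ and $V:=A'-A$. Here $\norm V\le1$ and $A_t\succ0$ for $t\in[0,1]$. In an eigenbasis of $A_t$, with eigenvalues $\lambda_a$, the weighted AM--GM inequality gives
\[
 \frac{\mathrm d^2}{\mathrm dt^2}\tr A_t^q=q\sum_{a,b}V_{ab}^2\sum_{j=0}^{q-2}\lambda_a^j\lambda_b^{q-2-j}\le q(q-1)\tr(A_t^{q-2}V^2)\le q^2\tr A_t^{q-2}.
\]
For $t\le\alpha$ we have $A_t\preceq(1+3\alpha)A$, so $\tr A_t^{q-2}\le\frac83\exp(3\alpha q)\tr A^{q-1}\le4\tr A^{q-1}$. The second-order term in Taylor's formula is thus at most $2q^2\alpha^2\tr A^{q-1}=q\alpha\beta\tr A^{q-1}$. With $\bar\lambda:=1+8\beta$, inequality \eqref{eq-drift} yields
\[
 \E\tr A_\alpha^q\le\tr A^q+q\alpha\tr\big(A^{q-1}(\bar\lambda I-A)\big)\le(1-\alpha)\tr A^q+\alpha n\bar\lambda^q .
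\]
The last step uses $qx^{q-1}(\bar\lambda-x)\le\bar\lambda^q-x^q$ for $x\ge0$.

Let $\Phi_i$ be the value of $\tr A^q$ after $i$ updates, multiplied by the indicator that the first $i$ rounds are good. Whether a round is good is decided before $d_0$ and $\tau$ are drawn. Hence $\E\Phi_i\le(1-\alpha)\E\Phi_{i-1}+\alpha n\bar\lambda^q$. Since $\Phi_0\le n\exp(q)$ and $\alpha K\ge q$, we get $\E\Phi_K\le2n\bar\lambda^q$.

By Markov's inequality, $\Phi_K\le2n\bar\lambda^q/\delta_0$ outside an event of probability $\delta_0$. If this holds and all rounds are good, then the final matrix $A$ satisfies
\[
 \lambda_{\max}(A)\le\bar\lambda\,(2n/\delta_0)^{1/q}\le(1+8\beta)\exp(\beta)\le1+10\beta .
\]
So $\cB(M)\preceq20\beta I=\frac15\eta\gamma I$, and therefore $M\preceq S^{-1}+\frac15\eta\gamma S^{-2}\preceq(S-\frac15\eta\gamma I)^{-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-upper}}\label{pf-upper}
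\begin{proof}
In this proof $r$ is the reduced radius, so $\rho r\le\Gamma$. It is at least the original radius divided by $3200\ell$. Hence $1/\zeta=\tO(1/\bar\epsilon)$ and $1/\Gamma=\tO(1/\gamma)$. Note also that $\zeta\le B$ and $\zeta/L\le r/6$.

\emph{Estimation errors.} We use the following form of \citet[Corollary 1.3]{tropp}. Let $Y_i$ be an $n_1\times n_2$ matrix martingale with $Y_0=0$. Suppose that its increments have norm at most $b$, and that their conditional expected squared norms sum to at most $v$. Then
\begin{equation}\label{eq-freedman}
 \PP\Big(\exists i:\ \norm{Y_i}\ge x\Big)\le(n_1+n_2)\exp\Big(-\frac{x^2/2}{v+bx/3}\Big).
\end{equation}

An \emph{epoch} starts with a fresh batch of $N_1$ samples and lasts until the next one. In a recursive update, each $H(x_j,\theta^t+\tau_ju)u$ has conditional mean $\nabla\cJ(\theta^{t+1})-\nabla\cJ(\theta^t)$. So within an epoch, the errors $g^t-\nabla\cJ(\theta^t)$ are values of a martingale with one increment per sample. Since $L\norm u/N_u\le B/N_1$, we may take $b=2B/N_1$. The recursive updates of an epoch have total length at most $B/L$, so the conditional variances sum to at most
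\[
 \frac{B^2}{N_1}+\sum_u\frac{L^2\norm u^2}{N_u}\le\frac{B^2}{N_1}+\frac{LB}{N_1}\sum_u\norm u\le\frac{2B^2}{N_1}.
\]
By \eqref{eq-freedman}, the error exceeds $\zeta$ during a given epoch with probability at most $2n\exp(-N_1\zeta^2/(6B^2))\le\delta_0$. Similarly, with $b=2L/N_2$ and $v=L^2/N_2$, a Hessian estimate has error more than $\Gamma/3$ with probability at most $\delta_0$.

At most $T$ epochs, $T$ Hessian estimates and $T$ calls of Algorithm \ref{alg-escape} are used. So with probability at least $1-5T\delta_0=1-\delta$, every call satisfies the conclusion of Lemma \ref{lem-escape}, and always
\[
 \norm{g^t-\nabla\cJ(\theta^t)}\le\zeta,\qquad \norm{\widehat H-\nabla^2\cJ(\theta^t)}\le\Gamma/3 .
\]
We work on this event.

\emph{Progress.} Consider a proximal step, with $u=P(z^t)-\theta^t$ and $\norm u>\zeta/L$. Since $g^t-u/\eta\in\partial\cG(\theta^{t+1})$, we have $\cG(\theta^t)-\cG(\theta^{t+1})\ge4L\norm u^2-\ip{g^t}u$. Together with the $L$-smoothness of $\cJ$, this gives
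\[
 \cF(\theta^{t+1})-\cF(\theta^t)\ge\tfrac72L\norm u^2-\zeta\norm u\ge2\zeta\norm u .
\]
For an escape step, $\norm u\le\zeta/L+5r/8\le r$. By Assumption \ref{as-hessian},
\[
 \cF(\theta^{t+1})-\cF(\theta^t)\ge\widehat\cF(\theta^{t+1})-\zeta r-\frac\Gamma6r^2-\frac\rho6r^3\ge\frac12\Gamma r^2\ge3\zeta r .
\]
So every step gains at least $2\zeta\max\{\norm u,\zeta/L\}$. The total gain is at most $\Delta$. Hence there are fewer than $T$ steps, and the algorithm produces an output. The steps have total length at most $\Delta/(2\zeta)$, and at most $2\Delta/(\Gamma r^2)$ of them are escape steps.

\emph{The output.} At termination, $\hat\theta=P(z^t)$ and $\norm{\hat\theta-\theta^t}\le\zeta/L$. Therefore
\[
 \Big\|\nabla\cJ(\hat\theta)-\frac{z^t-\hat\theta}\eta\Big\|\le\norm{\nabla\cJ(\hat\theta)-\nabla\cJ(\theta^t)}+\norm{\nabla\cJ(\theta^t)-g^t}+4L\norm{\hat\theta-\theta^t}\le6\zeta\le\epsilon .
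\]
Moreover, $\norm{\widehat H-\nabla^2\cJ(\hat\theta)}\le\Gamma/3+\rho r/6\le\frac45\gamma$, so
\[
 S-\tfrac15\eta\gamma I\succeq I+\eta\nabla^2\cJ(\hat\theta)-\eta\gamma I\succ0 .
\]
Inversion reverses this order. Hence the matrix $M\in\cM_r(z^t)$ of Lemma \ref{lem-escape} satisfies \eqref{eq-sosp}.

\emph{Cost.} Each fresh batch after the first follows a path of length more than $B/L$. So there are at most $1+L\Delta/(2B\zeta)$ fresh batches. The recursive updates use at most $T+N_1L\Delta/(2B\zeta)$ samples. The total number of samples is at most
\[
 N_1\Big(1+\frac{L\Delta}{B\zeta}\Big)+T+N_2\Big(1+\frac{2\Delta}{\Gamma r^2}\Big),
\]
which is the stated bound because $\zeta\le B$. There are at most $T$ oracle calls outside Algorithm \ref{alg-escape}, and that algorithm runs at most $1+2\Delta/(\Gamma r^2)$ times. Lemma \ref{lem-escape} then gives the bound on oracle calls.
\end{proof}

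\subsection{Proof of Corollary \ref{cor-pointwise}}\label{pf-pointwise}
\begin{proof}
Part 1 follows from Theorem \ref{thm-upper} and Lemma \ref{lem-meaning}(2).

For Part 2, note that $K=\tO((L/\gamma)^3)$ depends on $r$ only through logarithms. We can therefore choose $r$, with $1/r$ polynomially bounded, such that
\[
 \sqrt{K+1}\,r\le\min\{\epsilon/(5L),\ \gamma/\rho\}.
\]
Run Algorithm \ref{alg-main}, and let $\hat\theta=P(z)$ be its output. The final matrix $M$ is a convex combination of Jacobians at stored points $z^{(j)}$. There are at most $K+1$ of them, and all are within $r$ of $z$.

By separability, $P$ acts on coordinate $i$ through a scalar function $P_i$. For each $i$, choose an index $j(i)$ that minimizes $P_i'(z_i^{(j)})$, and put $z'_i:=z_i^{(j(i))}$. These derivatives are obtained by multiplying each Jacobian by the all-ones vector. Then $P$ is differentiable at $z'$, we have $\nabla P(z')\preceq M$, and
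\[
 \norm{z'-z}^2\le\sum_j\norm{z^{(j)}-z}^2\le(K+1)r^2 .
\]
Let $\theta':=P(z')$. Since $P$ and $I-P$ are nonexpansive, the first-order residual in \eqref{eq-sosp} grows by at most $(L+1/\eta)\norm{z'-z}\le\epsilon$. Also $\norm{\nabla^2\cJ(\theta')-\nabla^2\cJ(\hat\theta)}\le\gamma$, so
\[
 \nabla P(z')\preceq M\preceq\big(I+\eta\nabla^2\cJ(\hat\theta)-\eta\gamma I\big)^{-1}\preceq\big(I+\eta\nabla^2\cJ(\theta')-2\eta\gamma I\big)^{-1}.
\]
Thus $\theta'$ is a pointwise $(2\epsilon,2\gamma)$-SOSP.
\end{proof}

\end{document}
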